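# Demand-Aware Ride-Sharing Routing without Independence: An Exact Algorithm and a Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—In demand-aware ride-sharing routing, a driver carrying one rider plans a route under a deadline and must pick up the first feasible second rider on it. The known optimal algorithm assumes that requests at different places and times are independent. We ask what revenue the demand statistics guarantee when nothing is known about dependence. We give a closed form for the worst-case expected revenue of a route, and we maximize it exactly in pseudo-polynomial time. We then bound what this route gives up. Suppose that trip revenues are positive, and let $\rho$ be the ratio of the largest to the smallest. An offline driver who sees all requests in advance, but obeys the same pick-up rule, can guarantee at most $\sqrt\rho$ times as much. The factor $\sqrt\rho$ is sharp for every $\rho>1$. Randomizing the route can already gain a factor $\Omega(\sqrt\rho)$. For large $\rho$, however, the best randomized guarantee is NP-hard to approximate within $c_0\sqrt\rho$, for an absolute constant $c_0>0$, even when the deadline is polynomially bounded.**

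## I. Introduction

Lin, Deng, Sun and Chen [1] introduced the demand-aware ride-sharing routing problem, DART. Its input is a table that gives, for every region and time slot, the probability of a request and the distribution of its destination. Their dynamic program maximizes expected revenue when the entries of the table describe independent events.

The table carries no evidence of independence. In [1] it is estimated from 182 days of taxi trips, and routes are evaluated by replaying those days. The replay is one joint distribution with the tabulated marginals, and the independent model is another. The two gave similar revenues in Manhattan, but rain or a stalled subway line can move many entries together. This raises a question: *what revenue does the table alone guarantee, and which route attains it?*

The answer depends on a particular rule of DART. To keep waiting times short, the driver takes the *first* feasible customer. A cheap request therefore hides a valuable one further along the route whenever both occur on the same day. Revenue is not monotone in demand, and the worst joint distribution must separate some requests while aligning others. We make the following contributions, all for the model of [1] with one vehicle and one additional rider.

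▷ In Sec. III, we find the worst-case revenue distribution of any route. One joint distribution minimizes all of its tail probabilities at once.

▷ In Sec. IV, we compute the route with the best guarantee exactly. The algorithm adds one coordinate, a revenue level, to the state used in [1].

▷ In Sec. V-A, we prove that full knowledge of the future raises the guarantee by a factor of at most $\sqrt\rho$, where $\rho$ is the ratio of the extreme trip revenues. No smaller factor is valid for any $\rho>1$.

▷ In Sec. V-B, we show that randomization can raise the guarantee by a factor $\Omega(\sqrt\rho)$. For large $\rho$, the randomized guarantee is NP-hard to approximate within a factor of that order. It thus lies between two values that are both computable in pseudo-polynomial time, and is itself intractable.

▷ In Sec. VI, we extend the algorithm to demand that is independent across prescribed time windows. We also show that $\sqrt\rho$ can be replaced by $1+\ln\rho$ if drivers may decline customers.

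## II. System Model

### A. Network and Ride-sharing Scenario

We use the model of [1]. The region graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and has positive integer travel times. The driver leaves $s$ with Rider-I at slot 0 and must reach $d$ by slot $\Delta$. A *route* is a walk that meets this deadline and ends at its first visit to $d$. As in the recursion of [1], it may revisit other regions.

Each rider pays a base fare, reduced by $\beta$ for every slot of delay beyond the fastest trip. A request from $i$ to $j$ at slot $t$ is *feasible* if both riders can still arrive on time. The driver accepts the first feasible request and earns a total of $w_{i,j}(t)$ for the trip. Feasibility and all these revenues can be computed in $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ time [1].

### B. Cells and Offers

A *cell* is a pair $c=(i,t)$ visited by some route. Routes are the paths of an acyclic graph on the cells, from the origin $o=(s,0)$ to a *terminal* cell $(d,t)$.

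The *offer* $X_c$ of a non-terminal cell is $w_{i,j}(t)$ if a feasible request to $j$ appears there, and $\emptyset$ otherwise. A terminal cell always offers Rider-I's payment for a solo trip of that duration. The revenue $R_{\mathcal P}$ of a route $\mathcal P$ is then its first nonempty offer.

We assume that the possible offers are positive and not all equal. We list them as $w_1<\dots<w_K$, and put $w_0=0$. Note that $K\le(\Delta+1)|\mathcal V|^2$.

### C. Travel Demand Model

The table of [1] determines the distribution of each $X_c$. A *coupling* is any joint distribution of the offers with these marginals. Every coupling comes from a joint distribution of requests that agrees with the table: given the offers, draw each request from its conditional distribution.

TABLE I. Key Notations.

| Notation | Meaning |
|---|---|
| $p_c$ | $\Pr[X_c\ne\emptyset]$ |
| $F_c(y)$ | $\Pr[X_c\ne\emptyset \text{ and } X_c\le y]$ |
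| $\rho$ | The revenue spread $w_K/w_1$ |
| $\Pi$ | The set of all couplings |

## III. Problem Formulation

The *guarantee* of a route is $g(\mathcal P)=\min_{\pi\in\Pi}\mathbb E_\pi R_{\mathcal P}$. Our problem, Robust DART, is to find a route attaining

$$V_{\rm det}=\max_{\mathcal P}\ g(\mathcal P).$$

We compare it with two benchmarks:

$$V_{\rm rand}=\min_{\pi\in\Pi}\max_{\mathcal P}\mathbb E_\pi R_{\mathcal P},\qquad V_{\rm off}=\min_{\pi\in\Pi}\mathbb E_\pi\max_{\mathcal P}R_{\mathcal P}.$$

The first is the guarantee of a driver who is told the joint distribution. By the minimax theorem, it is also the best guarantee of a driver who knows only the table and draws a route at random. The second is the guarantee of an offline driver who sees all requests before leaving and still obeys the first-feasible rule. It bounds every policy that reacts to real-time information. Clearly $V_{\rm det}\le V_{\rm rand}\le V_{\rm off}$.

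We often *normalize* revenue by $x\mapsto(x-w_1)/(w_K-w_1)$, and write $v_{\rm det},v_{\rm rand},v_{\rm off}\in[0,1]$ for the normalized values. The following lemma lets us describe instances by their offers.

***Lemma** 1:* Take an acyclic graph in which every node lies on an $s$–$d$ path. Give each node $i\ne s,d$ a probability $p_i$ and a value $x_i\in[0,1]$, with $x_i=1$ and $p_i>0$ for some $i$. For every $\rho>1$ there is an instance with spread $\rho$, time-invariant demand and $\Delta<|\mathcal V|$ whose cell graph is this graph. In it, node $i$ makes the normalized offer $x_i$ with probability $p_i$, and $d$ offers 0.

*Proof:* Number the nodes $0,1,\dots$ in topological order, and let each travel time be the difference of the endpoint numbers. Each node is then reached at only one slot, and all paths are fastest paths. Set each deadline to the fastest travel time. Let Rider-I pay 1. With probability $p_i$, node $i$ has a request to $d$ with fare $(\rho-1)x_i$. Every such request is feasible, and no discount applies. ∎

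The route chosen under independence can be a poor robust route. Consider two parallel roads. The first has many nodes, each offering 1 with probability $\varepsilon$. The second has one node, offering 1 with probability $1-\varepsilon$. DART takes the first road if it has enough nodes. Its requests may all coincide, so its normalized guarantee is $\varepsilon$, against $1-\varepsilon$ for the second road. As $\varepsilon\to0$, the loss approaches the largest possible factor, $\rho$.

We first solve the inner minimization. For a route $\mathcal P=(c_1,\dots,c_n)$, define

$$G_{\mathcal P}(y)=\max_{1\le k\le n}\Big(p_{c_k}-\sum_{l\le k}F_{c_l}(y)\Big)^+. \tag{1}$$

***Theorem** 1:* Every coupling satisfies $\Pr[R_{\mathcal P}>y]\ge G_{\mathcal P}(y)$, and some coupling gives equality for all $y\ge0$ simultaneously. Hence

$$g(\mathcal P)=\int_0^\infty G_{\mathcal P}(y)\,dy.$$

*Proof:* See Appendix IX-A. ∎

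## IV. Optimal Robust Ride-Sharing Routing

The recursion of [1] relies on the fact that, under independence, an empty seat says nothing about later demand. That fails here. In (1), each revenue level $y$ selects its own cell of the route, and its contribution depends on everything before that cell.

These selections turn out to be ordered: higher levels select earlier cells. As the driver advances, the levels that have not yet selected a cell form an interval $[0,w_h)$. The index $h$ is all that must be remembered. At a cell $c$, the remaining levels are charged

$$\Phi_c(h)=\sum_{r=0}^{h-1}(w_{r+1}-w_r)F_c(w_r),$$

and lowering the index from $h$ to $h'$ collects $(w_h-w_{h'})p_c$. This gives

$$J_c(h)=-\Phi_c(h)+\max_{0\le h'\le h}\Big\{(w_h-w_{h'})p_c+\max_{c'\in\mathsf{out}(c)}J_{c'}(h')\Big\}, \tag{2}$$

with $J_c(h)=w_h-\Phi_c(h)$ at terminal cells.

**Algorithm 1** Algorithm for Robust DART

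1. Compute the cells, the sorted offers, and all $p_c$ and $\Phi_c(h)$.
2. Initialize $J_c$ at the terminal cells.
3. For each other cell $c$, in decreasing order of slot, set $b=-\infty$. Then, for $h=0,\dots,K$:
   - set $b=\max\{b,\ \max_{c'\in\mathsf{out}(c)}J_{c'}(h)-w_hp_c\}$;
   - set $J_c(h)=b+w_hp_c-\Phi_c(h)$.
4. Return $\max_hJ_o(h)$ and the route traced by the maximizers.

***Theorem** 2:* Algorithm 1 solves Robust DART exactly with $O(|\mathcal V|^3+\Delta|\mathcal V|^2\log K+K\Delta|\mathcal E|)$ arithmetic operations.

*Proof:* See Appendix IX-B. ∎

Rounding offers down to the form $w_1(1+\varepsilon)^r$ leaves at most $1+\log_{1+\varepsilon}\rho$ levels and loses a factor of at most $1+\varepsilon$.

For time-invariant demand, an exact algorithm polynomial in $\log\Delta$ and the rest of the input would imply P = NP. Given positive integers $a_1,\dots,a_n$ with sum $A$, put $n$ binary choices in series. At choice $i$, one branch has a node offering 0 with probability $a_i/A$. The other has no demand and takes $a_i$ extra slots. End with a node that surely offers 1, send all riders to $d$, and set $\beta=0$. By Theorem 1, the normalized guarantee is the extra time divided by $A$. Maximizing it under a deadline solves Subset Sum.

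## V. The Value of Information and Randomization

### A. Comparison with the Offline Driver

The worst coupling in Theorem 1 is tailored to one route. To bound $V_{\rm off}$, we need a coupling that is bad for all routes on the same days. For a single revenue level, one exists with no loss. Let $G(y)=\max_{\mathcal P}G_{\mathcal P}(y)$.

***Lemma** 2:* For every $y$, some coupling satisfies $\Pr[\max_{\mathcal P}R_{\mathcal P}>y]\le G(y)$.

*Proof:* See Appendix IX-C. ∎

In particular, the three values coincide when $K=2$. With more levels, the couplings for different $y$ can be incompatible. Our main result determines exactly how much this matters.

***Theorem** 3:* Every instance satisfies

$$v_{\rm off}\le2\sqrt{v_{\rm det}}-v_{\rm det}\qquad\text{and}\qquad V_{\rm off}\le\sqrt\rho\;V_{\rm det}. \tag{3}$$

Both bounds are sharp, even for time-invariant demand. For all $\rho>1$, $v\in(0,1)$ and $\varepsilon>0$, some instance with spread $\rho$ has $v_{\rm det}\le v$ and $v_{\rm off}\ge2\sqrt v-v-\varepsilon$. The supremum of $V_{\rm off}/V_{\rm det}$ over instances with spread $\rho$ equals $\sqrt\rho$.

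*Proof:* See Appendix IX-D. ∎

For example, if trip revenues vary by a factor of at most 2, one fixed route secures more than 70% of the offline guarantee.

Theorem 3 compares guarantees. It does not compare the two drivers under the same coupling, where no factor below $\rho$ is possible. To see this, take many parallel nodes that independently offer 1 with a small probability.

The offline benchmark can also be computed for a given instance.

***Theorem** 4:* $V_{\rm off}$ is the value of a linear program of size polynomial in $|\mathcal V|$ and $\Delta$.

*Proof:* See Appendix IX-E. ∎

### B. Comparison with Randomized Routing

By Theorem 3, Algorithm 1 approximates $V_{\rm rand}$ within a factor $\sqrt\rho$. Up to a constant, no efficient algorithm does better unless P = NP.

***Theorem** 5:* There is an absolute constant $c_0>0$ such that the following hold for every fixed rational $\rho>1/c_0^2$.

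(a) Some instance with spread $\rho$ has $V_{\rm rand}\ge c_0\sqrt\rho\,V_{\rm det}$.

(b) It is NP-hard to approximate $V_{\rm rand}$ within any factor smaller than $c_0\sqrt\rho$ on instances with spread $\rho$, even with time-invariant demand and $\Delta<|\mathcal V|$.

*Proof:* See Appendix IX-F. ∎

## VI. Discussions

### A. How to Use Partial Independence?

Arbitrary dependence may be too cautious for a long trip. Divide the slots into consecutive windows. Suppose that demands in different windows are mutually independent, with arbitrary dependence inside each window. The best guarantee can still be computed exactly in time polynomial in $|\mathcal V|$ and $\Delta$.

Process the windows from last to first. Run (2) on the cells of the current window, treating each successor $c'$ in a later window as a terminal cell with the sure offer $f(c')$. These numbers are added to the list of levels. Then set $f(c)=\max_hJ_c(h)$ for each cell in the window. The answer is $f(o)$.

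To prove this, fix a route and a window, and let $x$ be the expected first offer on the part of the route after the window. By independence, that part may be replaced by a sure offer $x$. The resulting expected revenue is nondecreasing in $x$, and $x$ depends only on the later couplings and the later part of the route. So the worst later couplings minimize $x$, and the best continuation maximizes that minimum. By induction this value is $f(c')$, and the proof of Theorem 2 applies within the window.

With one-slot windows, we recover the optimum of [1].

### B. How Much Is Due to the First-Feasible Rule?

If both drivers may decline customers, the ratio of their guarantees is at most $1+\ln\rho$.

Let $V'\ge w_1$ be the best guarantee of a route together with an acceptance rule. A driver can pass through any cell $c$ and accept only an offer above $y$ there. Hence $p_c-F_c(y)\le V'/y$. Now make all offers nondecreasing functions of one uniform variable, with $\emptyset$ ranked lowest. The largest offer then exceeds $y$ with probability $\max_c(p_c-F_c(y))$. The offline guarantee is therefore at most

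$$\int_0^{w_K}\min\{1,V'/y\}\,dy\le(1+\ln\rho)V'.$$

The square-root growth in Theorem 3 thus comes from the obligation to accept.

### C. How to Use Fares Proportional to Travel Time?

Lemma 1 chooses fares freely, and some are zero. The simulations of [1] use base fares proportional to the fastest travel time. Our instances for Theorems 3 and 5 are limits of instances with such fares.

Prepend an edge of length $L$ to the trip. Send the riders of node $i$ to a new node at distance $\lceil L(\rho-1)x_i\rceil+1$ beyond $d$. No rider is delayed, so all requests remain feasible. After division by Rider-I's fare, the offers converge to $1+(\rho-1)x_i$ as $L\to\infty$. Each of the three values changes by at most the largest change in an offer, so these values converge too, as does the spread.

## VII. Related Work

### A. Demand-Aware Ride-Sharing

The model, the first-feasible rule and the second-stage computation are due to Lin et al. [1]. The fleet model of Lin, Xu, Chen and Lin [2] also assumes independence across regions and slots. Neither work gives guarantees under unknown dependence.

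### B. Optimization with Known Marginals

Worst-case bounds with fixed marginals are classical for project networks [3] and for network reliability and flows [4], [5]. The work closest to ours is that of Chen, Padmanabhan, Lim and Natarajan [6] on influence maximization. They build a worst coupling from shortest-path distances and one uniform variable. Lemma 2 adapts that idea, which rests on the duality between shortest paths and cut packings [7]. Their objective counts reachable nodes, and one coupling is worst for all nodes at once. Our revenue levels compete for the same requests, and Theorem 3 measures that conflict.

Agrawal, Ding, Saberi and Ye [8] bound the cost of assuming independence for monotone submodular and related cost functions, and they solve the supermodular case. The first offer on a route is not monotone, submodular or supermodular in the set of requests. For three nodes with values $0,0,1$ and request indicators $\xi_i$, it equals $(1-\xi_1)(1-\xi_2)\xi_3$. Delage, Kuhn and Wiesemann [9] study when randomization helps under distributional ambiguity in general.

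### C. Prophet Inequalities

Prophet inequalities compare online and offline decisions under one distribution. For arbitrarily dependent rewards in $[0,1]$, Hill and Kertz [10] obtained the bound $x-x\ln x$. The calculation in Sec. VI-B is of the same kind. More recent work treats pairwise independence [11] and graphical dependence [12]. In Theorem 3, the decision is a route, stopping is forced, and each driver is evaluated in its own worst case. We know of no earlier form of (3) or of Theorem 5.

## VIII. Concluding Remarks

For one vehicle and one additional rider, demand-aware routing remains exactly solvable in pseudo-polynomial time when independence is dropped. The optimal robust route secures a $1/\sqrt\rho$ fraction of the offline guarantee, and this fraction is sharp. We determine the largest gain from randomization only up to a constant factor. All our results concern worst cases, and we have not measured how conservative the guarantees are on real traces.

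## IX. Appendix

### A. Proof of Theorem 1

Write $p_k$ and $F_k$ for $p_{c_k}$ and $F_{c_k}$.

a) *Lower bound.* If $c_k$ has an offer and none of $c_1,\dots,c_k$ has an offer of at most $y$, then $R_{\mathcal P}>y$. The union bound gives $\Pr[R_{\mathcal P}>y]\ge G_{\mathcal P}(y)$.

b) *Choosing the first offers.* Let the numbers $q_{k,r}$ minimize $\sum_{k,r}w_rq_{k,r}$ subject to

$$0\le q_{k,r}\le\Pr[X_{c_k}=w_r],\qquad Q_k:=\sum_{l\le k}\sum_rq_{l,r}\ge p_k\quad(1\le k\le n).$$

The program is feasible, since we may set every variable to its upper bound. We claim that for every $y\ge0$,

$$\sum_k\sum_{r:\,w_r>y}q_{k,r}\le G_{\mathcal P}(y). \tag{4}$$

Suppose that the left side is positive. Let $k$ be the last index with $q_{k,r}>0$ for some $w_r>y$. Some $j\ge k$ has $Q_j=p_j$, because otherwise $q_{k,r}$ could be decreased. Take the first such $j$.

Every $q_{l,r'}$ with $l\le j$ and $w_{r'}\le y$ is at its upper bound. Otherwise, move a small amount from $q_{k,r}$ to $q_{l,r'}$, which lowers the objective. If $l\le k$, no prefix sum decreases. If $l>k$, only $Q_k,\dots,Q_{l-1}$ decrease, and their constraints are slack. Either case contradicts optimality.

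The left side of (4) therefore equals $p_j-\sum_{l\le j}F_l(y)$, which proves the claim. Taking $y=0$ gives $Q_n\le1$. Also $Q_n\ge p_n=1$, so $Q_n=1$.

c) *The coupling.* Partition $[0,1)$ into sets $E_{k,r}$ of measure $q_{k,r}$. Cell $c_k$ offers $w_r$ on $E_{k,r}$. Its remaining offers have total probability $p_k-(Q_k-Q_{k-1})\le Q_{k-1}$, where $Q_0=0$. Place them inside $\bigcup_{l<k}\bigcup_rE_{l,r}$, and let the cell be empty elsewhere. Draw the offers of cells off the route independently.

All marginals are correct, and $R_{\mathcal P}=w_r$ on $E_{k,r}$. By (4) and part a), $\Pr[R_{\mathcal P}>y]=G_{\mathcal P}(y)$ for all $y\ge0$. Integration gives the formula for $g(\mathcal P)$. ∎

### B. Proof of Theorem 2

a) *Correctness.* Fix a route. Put $\psi(0,r)=0$ and $\psi(k,r)=p_k-\sum_{l\le k}F_l(w_r)$ for $k\ge1$. By Theorem 1,

$$g(\mathcal P)=\sum_{r=0}^{K-1}(w_{r+1}-w_r)\max_{0\le k\le n}\psi(k,r). \tag{5}$$

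For $k<k'$, the difference $\psi(k',r)-\psi(k,r)$ is nonincreasing in $r$. Hence the smallest maximizer $k_r$ is nonincreasing in $r$. Restricting the choices in (5) to $k_0\ge\dots\ge k_{K-1}$ therefore loses nothing.

Such choices correspond bijectively to sequences $K\ge h_1\ge\dots\ge h_n\ge h_{n+1}=0$, through $h_l=|\{r:k_r\ge l\}|$. Collecting terms by cell gives

$$g(\mathcal P)=\max_{(h_l)}\sum_{l=1}^n\Big[(w_{h_l}-w_{h_{l+1}})p_l-\Phi_{c_l}(h_l)\Big].$$

By backward induction, $J_c(h)$ is the maximum of this sum over all paths from $c$ to a terminal cell and all sequences that start with $h$. Thus $\max_hJ_o(h)=V_{\rm det}$, and a maximizing path is an optimal route.

b) *Complexity.* The offers take $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ operations [1]. Ranking them with a search tree takes $O(\Delta|\mathcal V|^2\log K)$. There are $O(\Delta|\mathcal E|)$ cells and arcs, and the remaining steps take $O(K)$ operations for each. ∎

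### C. Proof of Lemma 2

Call an offer *low* if it is at most $y$, and *high* otherwise. Write $F_c=F_c(y)$ and $G=G(y)$. Define

$$m_o=0,\qquad \ell_c=m_c+F_c,\qquad m_c=\min_{b:\,c\in\mathsf{out}(b)}\ell_b\quad(c\ne o).$$

Then $\ell_c$ is the least sum of $F_b$ along a path from $o$ to $c$. That path extends to a route, so $e_c:=(p_c-\ell_c)^+\le G$.

Draw $\omega$ uniformly from $[0,1)$ and place the offers of $c$ as follows.

- If $\ell_c\le1$, put the low offers on $[m_c,\ell_c)$. Put the high offers on $[0,\min\{m_c,p_c-F_c\})\cup[1-e_c,1)$, a set of measure $p_c-F_c$. The intervals are disjoint because $e_c\le1-\ell_c$.
- If $\ell_c>1$, put the low offers on $[1-F_c,1)$ and the high offers on $[0,p_c-F_c)$. Here $p_c-F_c\le1-F_c<m_c$.

Subdivide these sets to give each value its correct probability. In both cases, $c$ has a low offer whenever $m_c\le\omega<\ell_c$. It has a high offer only if $\omega<m_c$ or $\omega\ge1-G$.

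If $\omega<m_c$, every path from $o$ to $c$ meets a low offer before $c$. Indeed, the preceding cell $b$ on the path has $\omega<\ell_b$. Either $\omega\ge m_b$ and $b$ has a low offer, or $\omega<m_b$ and induction applies.

So for $\omega<1-G$, no route has a high first offer. ∎

### D. Proof of Theorem 3

a) *Upper bounds.* Use normalized revenue, and fix $y\in(0,1]$. By Theorem 1, some route exceeds $y$ with probability at least $G(y)$ under every coupling. Hence $yG(y)\le v_{\rm det}$. Lemma 2 gives

$$v_{\rm off}\le y+(1-y)G(y)\le y+\frac{v_{\rm det}}y-v_{\rm det}.$$

Take $y=\sqrt{v_{\rm det}}$, or let $y\to0$ if $v_{\rm det}=0$. This proves the first bound.

Each original value is $V=w_1(1+(\rho-1)v)$. The second bound follows by putting $x=\sqrt{v_{\rm det}}$ in the identity

$$\sqrt\rho\,\big(1+(\rho-1)x^2\big)-\big(1+(\rho-1)(2x-x^2)\big)=(\sqrt\rho-1)\big((\sqrt\rho+1)x-1\big)^2. \tag{6}$$

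b) *The extremal network.* Fix $v\in(0,1)$ and an integer $M\ge1$. We apply Lemma 1 to two one-way avenues,

$$s=a_0\to A_1\to a_1\to\cdots\to A_M\to a_M,$$
$$b_0\to B_1\to b_1\to\cdots\to B_M\to b_M\to T\to d.$$

The junctions $a_k,b_k$ have no demand. Each $A_k$ and $B_k$ offers 0 with probability $1/M$, and $T$ surely offers 1.

For $0\le i\le M$, add the arc $a_i\to b_i$. For $i<j$, add a cross street $a_i\to C_{ij}\to b_j$. Node $C_{ij}$ offers $\min\{1,vM/(j-i)\}$ with probability $(j-i)/M$. Let $\mathcal P_{ij}$ be the route that crosses from $a_i$ to $b_j$. These are all the routes.

On $\mathcal P_{ij}$, the probabilities before $T$ sum to 1. If the corresponding events are disjoint, only the cross street earns anything, and its expected contribution is at most $v$. Thus $v_{\rm det}\le v$.

c) *The offline revenue.* Fix any coupling. Let $I$ be the least $k$ for which $A_k$ has an offer, with $I=M+1$ if there is none. Let $I'$ be the greatest $k$ for which $B_k$ has an offer, with $I'=0$ if there is none.

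If $I'<I$, the route $\mathcal P_{I',I'}$ earns 1. Otherwise put $D=(I'-I+1)/M$. The route $\mathcal P_{I-1,I'}$ meets no offer of value 0 before $T$, so it earns at least $\min\{1,v/D\}$.

Let $Z$ be the event that $I\le I'$ and $D>v$, and let $z=\Pr[Z]$. Outside $Z$, the offline driver earns 1. On $Z$, the driver earns at least $v/D\ge2\sqrt v-D$.

Let $U$ be an independent uniform variable on $[0,1]$. For $1\le k\le M$, the events $I=k$ and $I'=k$ each have probability at most $1/M$. So, restricted to $Z$, each of $(I-U)/M$ and $(I'-U)/M$ has density at most 1 on $[0,1]$ and total mass $z$. The first moment of such a density lies between $z^2/2$ and $z-z^2/2$. Subtracting,

$$\mathbb E[D\,\mathbf 1_Z]\le z-z^2+1/M.$$

The expected offline revenue is therefore at least

$$1-z+2z\sqrt v-(z-z^2)-\frac1M=(1-z-\sqrt v)^2+2\sqrt v-v-\frac1M.$$

Hence $v_{\rm off}\ge2\sqrt v-v-1/M$.

Finally, choose $v=(\sqrt\rho+1)^{-2}$, so that (6) vanishes at $x=\sqrt v$. Then $V_{\rm off}/V_{\rm det}\to\sqrt\rho$ as $M\to\infty$. ∎

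### E. Proof of Theorem 4

Use nonnegative variables $z_r$, $m_{c,r}$ and $x_{c,r,q}$, for $1\le q\le r\le K$. Write $\ell_{c,r}=m_{c,r}+\sum_{q\le r}x_{c,r,q}$. Minimize $\sum_rw_rz_r$ subject to

$$\sum_rz_r=1,\qquad m_{o,r}=0,\qquad \ell_{c,r}\le z_r,\qquad m_{c',r}\le\ell_{c,r}\ \ (c'\in\mathsf{out}(c)),$$
$$\sum_{r\ge q}x_{c,r,q}\le\Pr[X_c=w_q],\qquad\sum_r\ell_{c,r}\ge p_c.$$

a) *From a coupling to a solution.* Let $Y=\max_{\mathcal P}R_{\mathcal P}$. Call $c$ *shielded* if every path from $o$ to $c$ meets an offer before $c$. Set

- $z_r=\Pr[Y=w_r]$;
- $m_{c,r}=\Pr[Y=w_r,\ c\text{ is shielded}]$;
- $x_{c,r,q}=\Pr[Y=w_r,\ c\text{ is not shielded},\ X_c=w_q]$.

An unshielded offer is at most $Y$. So $\ell_{c,r}$ is the probability that $Y=w_r$ and that $c$ is shielded or has an offer. If a successor of $c$ is shielded, then $c$ is shielded or has an offer. All constraints follow, and the objective equals $\mathbb EY$.

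b) *From a solution to a coupling.* Use the disjoint union of the intervals $[0,z_r)$ as the sample space. In interval $r$, fill $[m_{c,r},\ell_{c,r})$ with offers of $c$, giving $w_q$ measure $x_{c,r,q}$. By the last constraint, the remaining offers of $c$ fit inside the union of the sets $[0,m_{c,r})$.

The induction in Appendix IX-C shows that $c$ is shielded on these sets. Every first offer in interval $r$ is thus at most $w_r$, and $\mathbb EY\le\sum_rw_rz_r$. ∎

### F. Proof of Theorem 5

We use the following theorem of Petrank [13]. For some $\eta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic. We call the latter graphs *far*. We may assume $\eta\le1/6$, so that the complete graph on four vertices is far.

a) *Construction.* Given a graph, a *label* is a pair consisting of a vertex and one of three colors. Two labels *conflict* if they give one vertex different colors, or give adjacent vertices the same color.

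Let $M=\lfloor\sqrt\rho\rfloor$. Take the two avenues of Appendix IX-D and the arcs $a_k\to b_k$, without the nodes $C_{ij}$. For each stage $k=1,\dots,M$, add one node $C_k$ and three nodes for each label $\lambda$:

| Node | Probability | Normalized offer |
|---|---|---|
| $S_k^\lambda$ and $\tilde S_k^\lambda$ | $2/(3M)$ each | 0 |
| $N_k^\lambda$ | $1/(3M)$ | 0 |
| $C_k$ | $1/M$ | $1/M$ |

Add the following arcs, for all labels $\lambda$:

- $a_{k-1}\to S_k^\lambda\to N_k^\lambda$, $\ a_{k-1}\to\tilde S_k^\lambda\to N_k^\lambda$, and $N_k^\lambda\to b_k$;
- $S_k^\lambda\to\tilde S_k^\mu$ whenever $\lambda$ and $\mu$ conflict;
- $\tilde S_k^\lambda\to C_k$;
- $C_k\to S_{k+1}^\lambda$ for $k<M$, and $C_M\to b_M$.

The network is acyclic and has polynomial size, so Lemma 1 applies. Every route has two properties.

(i) In each stage $k$, it visits $A_k$, or $B_k$, or $C_k$, or some $N_k^\lambda$ immediately after $S_k^\lambda$ or $\tilde S_k^\lambda$.

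(ii) With at most one exception, each visit to a node $C_k$ immediately follows a pair $S_k^\lambda,\tilde S_k^\mu$ with conflicting labels. An exception requires an arc $a_{k-1}\to\tilde S_k^\mu$, and a route leaves the first avenue only once.

By (i) and (ii), the probabilities before $T$ sum to at least 1 on every route. Those of the offers of value 0 sum to at least $1-1/M$. So (1) gives $G_{\mathcal P}(y)\le1/M$ for $0\le y<1/M$, and $G_{\mathcal P}(y)=0$ for $y\ge1/M$. For every input graph, therefore,

$$v_{\rm det}\le1/M^2. \tag{7}$$

b) *Colorable graphs.* Permute the colors of a proper coloring uniformly at random, and independently choose a uniform stage $\kappa$. Give offers to $A_\kappa$, $B_\kappa$ and $C_\kappa$. If the coloring uses label $\lambda$, give an offer to $N_\kappa^\lambda$. Otherwise give offers to $S_\kappa^\lambda$ and $\tilde S_\kappa^\lambda$. Leave the other stages empty. This is a coupling.

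By (i), every route meets an offer before $T$. The coloring never uses two conflicting labels, so every conflicting pair in stage $\kappa$ contains an offer. By (ii), a fixed route earns $1/M$ for at most one value of $\kappa$, and earns 0 otherwise. Hence

$$v_{\rm rand}\le1/M^2. \tag{8}$$

c) *Far graphs.* Fix any coupling, and let $\sigma$ be the largest normalized expected revenue of a route. Identify each node with the event that it has an offer.

Let $Z_k$ be the event that none of $A_1,\dots,A_{k-1},B_{k+1},\dots,B_M$ occurs. Then $\Pr[Z_k]\ge1/M$. The route that crosses along $a_k\to b_k$ earns 1 on $Z_k\setminus A_k$. So the events $\Omega_k=Z_k\cap A_k$, which are pairwise disjoint, satisfy

$$1/M-\sigma\le\Pr[\Omega_k]\le1/M.$$

Let $N=N_k^\lambda$, and let $S$ be $S_k^\lambda$ or $\tilde S_k^\lambda$. The route through $a_{k-1},S,N,b_k$ earns 1 on $\Omega_k\setminus(S\cup N)$. Thus $\Pr[(S\cup N)\cap\Omega_k]\ge1/M-2\sigma$. Since $\Pr[S]+\Pr[N]=1/M$, we obtain

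$$\Pr[S\setminus\Omega_k]+\Pr[N\setminus\Omega_k]+\Pr[S\cap N\cap\Omega_k]\le2\sigma. \tag{9}$$

Choose conflicting labels $\lambda_k,\mu_k$ that maximize the probability $\theta_k$ of

$$E_k=\Omega_k\cap N_k^{\lambda_k}\cap N_k^{\mu_k}.$$

On $\Omega_k$, say that a vertex *holds* a color if the corresponding event $N_k^\lambda$ occurs. By (9), $\Pr[N_k^\lambda\cap\Omega_k]\ge1/(3M)-2\sigma$. By inclusion–exclusion, the part of $\Omega_k$ on which a given vertex holds no color has probability at most $6\sigma+3\theta_k$.

Call an edge *bad* if one of its ends holds no color, or if its ends hold a common color. The part of $\Omega_k$ on which a given edge is bad has probability at most $12\sigma+9\theta_k$.

In every outcome in $\Omega_k$, at least an $\eta$ fraction of the edges is bad. To see this, give each vertex a color that it holds, or any color if it holds none. Every monochromatic edge is then bad. Averaging over edges gives $12\sigma+9\theta_k\ge\eta(1/M-\sigma)$, so

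$$\theta_k\ge\frac{\eta}{9M}-2\sigma. \tag{10}$$

Now consider the route that visits $S_k^{\lambda_k},\tilde S_k^{\mu_k},C_k$ in every stage. It earns at least $1/M$ unless one of its $2M$ events $S_k^{\lambda_k},\tilde S_k^{\mu_k}$ occurs. By (9), each of these events meets $\bigcup_jE_j$ with probability at most $2\sigma$. The $E_j$ are disjoint, so (10) yields

$$\sigma\ge\frac1M\Big(\sum_k\theta_k-4M\sigma\Big)\ge\frac{\eta}{9M}-6\sigma.$$

The coupling was arbitrary, and therefore

$$v_{\rm rand}\ge\frac{\eta}{63M}. \tag{11}$$

d) *Conclusion.* We have $w_1=1$ and $\sqrt\rho/2\le M\le\sqrt\rho$. By (7), $V_{\rm det}\le5$ for every graph. By (8), $V_{\rm rand}\le5$ for colorable graphs. By (11), $V_{\rm rand}\ge\eta\sqrt\rho/63$ for far graphs. Both parts of the theorem follow with $c_0=\eta/315$. ∎
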